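\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}

\title{A Short Proof of Convergence for the Bellman Network Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a General Value Function Network, one prediction can serve as the target of another, and so the Bellman equations of the predictions are coupled. The main theorem of Schlegel et al.\ (2021) states that iterating these equations converges to a unique fixed point, provided the coupling is acyclic and Lipschitz and each discounted transition matrix is a contraction. The known routes to this result track the error from step to step, construct a norm in which the whole network contracts, or call on a more general fixed point theorem. We give a direct proof. Summing the one-step inequality over time shows that any two runs of the iteration are a finite total distance apart. Comparing a run with its own shift then gives convergence, and comparing two constant runs gives uniqueness. The proof has no parameters to choose and uses no fixed point theorem.
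\end{abstract}

\section{Introduction}

Many useful predictions are about other predictions. An agent might predict whether it will reach a wall by driving forward, and also what that prediction would become after a left turn. General Value Functions (GVFs) (Sutton et al., 2011) can express both questions: the answer to the first is the cumulant, or signal to be accumulated, for the second. Schlegel et al.\ (2021) build the state of a recurrent network from such predictions. Their learning objective rests on their Theorem 1, which says that iterating the joint Bellman operator of an acyclic network converges to a unique fixed point.

The obstacle to proving this theorem is that the joint operator need not be a contraction in the given norm. An error in one GVF is passed to the GVFs that use it, and can grow for many steps before it decays. There are two established ways around the obstacle. The first treats one GVF at a time, as a contraction with a vanishing perturbation (Hirsch \& Pugh, 1970); the original proof is of this kind. The second recovers a contraction for the whole network, either by rescaling the GVFs (Xu et al., 2021) or by using a vector-valued distance (Perov, 1964), and then applies a fixed point theorem.

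In this note, we ask whether the error on individual steps needs to be controlled at all. We show that it is enough to bound its sum over time, and that this sum passes through the network by a single linear inequality. The result is a proof of the full theorem whose only analytic ingredient is that an absolutely convergent series converges. Summation is a classical way to handle one contraction; our contribution is to observe that it handles the whole network with almost no added work. We first state the problem, then give the proof and two consequences, and finally compare with the earlier arguments.

\section{Problem Formulation}

We use the setting of Schlegel et al.\ (2021, Section 6.1). There is a finite set of histories $\Hist$ and there are $n$ GVFs. The value estimates for GVF $i$ form a vector $\bV^{(i)} \in \RR^{|\Hist|}$, and $\bV \in \RR^{n|\Hist|}$ stacks these vectors. GVF $i$ has a policy $\pi^{(i)}$ and a continuation function $\gamma^{(i)}$ with values in $[0,1]$, which determine its discounted transition matrix
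\[
\bP^{(i)}(h,h') = \sum_a \pi^{(i)}(a \mid h) \Pr(h' \mid h,a)\, \gamma^{(i)}(h,a,h').
\]
It also has a vector of expected cumulants $\bC^{(i)}_{\bV} \in \RR^{|\Hist|}$, which may depend nonlinearly on the other estimates. The \emph{Bellman network operator} $\bB$ updates all of the GVFs at once:
\begin{equation}\label{eq_operator}
(\bB\bV)^{(i)} = \bC^{(i)}_{\bV} + \bP^{(i)}\bV^{(i)}, \qquad i = 1,\ldots,n.
\end{equation}
We call a sequence $\bV_0, \bV_1, \ldots$ with $\bV_{t+1} = \bB\bV_t$ a \emph{run}. We write $i \to j$ when the cumulant of GVF $i$ uses GVF $j$, and let $G$ be the directed graph on $\{1,\ldots,n\}$ with these edges. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices.

\section{Convergence of the Bellman Network Operator}

In this section, we prove that all runs converge to the same fixed point. We begin with an example that shows which quantity to bound.

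Take one history and two GVFs, the second using the first as its cumulant, with $\bB(v_1,v_2) = (0.9v_1,\ v_1 + 0.9v_2)$. The runs from $(1,0)$ and $(0,0)$ differ at time $t$ by $(0.9^t,\ t\,0.9^{t-1})$. The second difference climbs from zero to almost four before it falls. The totals over time are simpler: they are $1/(1-0.9) = 10$ and $10/(1-0.9) = 100$. Each GVF multiplies the total error it receives by a finite factor.

\subsection{The Main Result}

The following assumptions are the same as those of Schlegel et al.\ (2021).

\begin{assumption}[Acyclicity]\label{as_acyclic}
$G$ contains no directed cycle, and in particular no edge $i \to i$.
\end{assumption}

\begin{assumption}[Lipschitz Cumulants]\label{as_lipschitz}
For each $i$ there is a constant $K_i \ge 0$ such that, for all $\bU$ and $\bV$,
\[
\|\bC^{(i)}_{\bU} - \bC^{(i)}_{\bV}\| \le K_i \sum_{j :\, i \to j} \|\bU^{(j)} - \bV^{(j)}\|.
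\]
\end{assumption}

\noindent
When GVF $i$ uses no other GVF, the sum is empty and $\bC^{(i)}_{\bV}$ does not depend on $\bV$.

\begin{assumption}[Contractive Transitions]\label{as_contract}
Each $\beta_i = \|\bP^{(i)}\|$ is less than $1$.
\end{assumption}

\begin{theorem}[Schlegel et al., 2021, Theorem 1]\label{thm_main}
If Assumptions \ref{as_acyclic}--\ref{as_contract} hold, then $\bB$ has exactly one fixed point $\bV^*$, and every run converges to $\bV^*$.
\end{theorem}

\begin{proof}
We prove one estimate (Part 1) and use it twice (Parts 2 and 3).

\medskip\noindent
\textbf{Part 1:} \textit{Any two runs satisfy $\sum_{t \ge 0} \|\bU_t - \bV_t\| < \infty$.}

Let $d_i(t) = \|\bU^{(i)}_t - \bV^{(i)}_t\|$ and $S_i(T) = \sum_{t=0}^{T} d_i(t)$. By \eqref{eq_operator} and Assumption \ref{as_lipschitz},
\begin{equation}\label{eq_step}
d_i(t+1) \le \beta_i\, d_i(t) + K_i \sum_{j :\, i \to j} d_j(t).
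\end{equation}
Sum over $t = 0,\ldots,T$. The left side adds up to at least $S_i(T) - d_i(0)$, so
\begin{equation}\label{eq_total}
(1-\beta_i)\, S_i(T) \le d_i(0) + K_i \sum_{j :\, i \to j} S_j(T).
\end{equation}
Since $\beta_i < 1$, if $S_i$ is unbounded then so is $S_j$ for some edge $i \to j$. Following such edges would lead to a cycle in the finite graph $G$. Hence every $S_i$ is bounded, and the claim follows from $\|\bU_t - \bV_t\| \le \sum_i d_i(t)$.

\medskip\noindent
\textbf{Part 2:} \textit{Every run converges to a fixed point.}

Apply Part 1 with $\bU_t = \bV_{t+1}$. The series $\sum_t (\bV_{t+1} - \bV_t)$ converges absolutely, so $\bV_t$ has a limit $\bV^*$. As $\bB$ is continuous by Assumption \ref{as_lipschitz}, $\bV_{t+1} = \bB\bV_t$ gives $\bV^* = \bB\bV^*$.

\medskip\noindent
\textbf{Part 3:} \textit{Any two fixed points are equal.}

Fixed points $\bU^*$ and $\bV^*$ give constant runs. By Part 1, $\sum_{t \ge 0} \|\bU^* - \bV^*\| < \infty$, so $\bU^* = \bV^*$.
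\end{proof}

\subsection{Two Consequences of the Proof}

The same estimate gives two further statements, neither of which is needed for Theorem \ref{thm_main}. First, we keep the geometric rate that a contraction argument would provide.

\begin{corollary}[Rate of Convergence]
If Assumptions \ref{as_acyclic}--\ref{as_contract} hold and $q > \max_i \beta_i$, then every run satisfies $\|\bV_t - \bV^*\| = o(q^t)$.
\end{corollary}

\begin{proof}
Take $\bU_t = \bV^*$. The numbers $q^{-t} d_i(t)$ satisfy \eqref{eq_step} with constants $\beta_i/q < 1$ and $K_i/q$. By the argument of Part 1 they are summable, and so they tend to zero.
\end{proof}

\noindent
The example above, with error $t\,0.9^{t-1}$, shows that even an $O(q^t)$ bound can fail at $q = \max_i \beta_i$.

Second, we can weaken Assumption \ref{as_contract}, which excludes some ordinary discounted predictions. If there are two histories, both leading to the first with continuation $0.9$, then the spectral norm is $0.9\sqrt{2} > 1$. A more natural condition is $(\bP^{(i)})^t \to 0$. It says that, from every history, the expected product of the first $t$ continuations tends to zero.

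\begin{corollary}[Eventual Termination]
Theorem \ref{thm_main} remains true if Assumption \ref{as_contract} is replaced by the condition that $(\bP^{(i)})^t \to 0$ for every $i$.
\end{corollary}

\begin{proof}
Fix $i$ and write $\bP = \bP^{(i)}$. Some power has $\|\bP^m\| < 1$, and $\|\bP^{am+b}\| \le \|\bP^m\|^a \|\bP^b\|$, so $M_i = \sum_{k \ge 0} \|\bP^k\|$ is finite. Unrolling \eqref{eq_operator} for two runs gives
\[
\bU^{(i)}_t - \bV^{(i)}_t = \bP^t \big(\bU^{(i)}_0 - \bV^{(i)}_0\big) + \sum_{s=0}^{t-1} \bP^{t-1-s} \big(\bC^{(i)}_{\bU_s} - \bC^{(i)}_{\bV_s}\big).
\]
Taking norms and summing over $t \le T$ yields $S_i(T) \le M_i \big(d_i(0) + K_i \sum_{j :\, i \to j} S_j(T)\big)$. This takes the place of \eqref{eq_total}, and the rest of the proof is unchanged.
\end{proof}

\section{Connections to Other Convergence Arguments}

Theorem \ref{thm_main} can be reached in several other ways. In this section, we describe what each one requires, and then credit the ideas used above.

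\textbf{The original argument} of Schlegel et al.\ (2021) derives \eqref{eq_step} for consecutive iterates; we take this inequality and the continuity step from them. They then induct along a topological ordering, distinguishing steps on which the update contracts from steps on which the change lies in a shrinking ball. A second pass through the ordering gives uniqueness. As written, their induction establishes only that $\|\bV_{t+1} - \bV_t\| \to 0$. This does not by itself imply convergence, as the partial sums of the harmonic series show. Proving that the changes are summable closes the gap, and also removes the case analysis and the second pass.

\textbf{Weighted norms} give the shortest earlier route that we know. The closest work is by Xu et al.\ (2021, Proposition 1), who show that the joint operator contracts in a weighted norm when the cumulants are affine in earlier GVFs, the policy is shared and the discounts are constant. The technique is classical and also covers Lipschitz cumulants; see \'Cwiszewski and Kryszewski (2026, Section 2). In its most economical form, one numbers the GVFs so that edges point to smaller indices, chooses $\varepsilon \in (0,1]$ with $\max_i (\beta_i + nK_i\varepsilon) < 1$, and verifies from \eqref{eq_step} that $\bB$ contracts in the norm $\max_i \varepsilon^i \|\bV^{(i)}\|$. The contraction principle of Banach (1922) then finishes the proof.

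That route consists of a reduction to one contraction, followed by the theorem for one contraction. Our proof eliminates the reduction: there is no numbering, parameter or new norm. It also does not assume the theorem. For $n = 1$ it is itself a short proof of the contraction principle, and the general case adds only the coupling term and the observation about cycles. Thus the whole proof takes about the space that the weighted norm argument needs in order to reach the point of citing Banach.

\textbf{General fixed point theorems} also imply the result, but they contain its difficulty. The theorem of Perov (1964) applies because the coefficients in \eqref{eq_step} form a matrix that is triangular after reordering, with spectral radius $\max_i \beta_i < 1$. Its proof in Toda (2021) uses a matrix geometric series and Gelfand's formula, and its proof in \'Cwiszewski and Kryszewski (2026) constructs an adapted norm. Alternatively, the fiber contraction theorem of Hirsch and Pugh (1970) can be applied once for each GVF. It requires both the contraction principle and an estimate for perturbed contractions. In return it allows cumulants that are merely continuous, which our argument does not cover.

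\textbf{Summing along a run} is an old idea. For one contraction, it is the telescoping argument associated with Caristi (1976); Sette (2025) discusses summable orbits in that context. Fabiano (2025) uses a contraction inequality summed along two orbits to define a class of maps. In control theory, the passage from \eqref{eq_total} to finite totals corresponds to the fact that a cascade of systems with finite gain has finite gain (Desoer \& Vidyasagar, 1975). We claim none of these ideas as new, only their use to prove Theorem \ref{thm_main} directly.

\section{Discussion and Conclusions}

We proved that the Bellman network operator converges, under the original assumptions, by bounding the total distance between two runs. Each assumption has a plain role in that bound. Lipschitz cumulants pass on a finite total error, contractive transitions amplify it by a finite factor, and acyclicity prevents it from returning to its source.

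The proof of Theorem \ref{thm_main} uses no property of the value spaces beyond their being complete normed spaces. It therefore applies unchanged to infinite sets of histories, for example to bounded value functions with the supremum norm, whenever Assumptions \ref{as_lipschitz} and \ref{as_contract} hold in that norm. Like the original theorem, it concerns exact iteration of $\bB$, and makes no claim about sampled updates or function approximation.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}

\item Banach, S. (1922). Sur les op\'erations dans les ensembles abstraits et leur application aux \'equations int\'egrales. \emph{Fundamenta Mathematicae}, 3, 133--181.

\item Caristi, J. (1976). Fixed point theorems for mappings satisfying inwardness conditions. \emph{Transactions of the American Mathematical Society}, 215, 241--251.

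\item \'Cwiszewski, A., \& Kryszewski, W. (2026). A spectral approach to fixed points in product spaces. arXiv:2610.22666.

\item Desoer, C. A., \& Vidyasagar, M. (1975). \emph{Feedback Systems: Input-Output Properties}. Academic Press.

\item Fabiano, N. (2025). Path-averaged contractions: A new generalization of the Banach contraction principle. arXiv:2510.01496.

\item Hirsch, M. W., \& Pugh, C. C. (1970). Stable manifolds and hyperbolic sets. In \emph{Global Analysis}, Proceedings of Symposia in Pure Mathematics, Vol.~14, pp.~133--163. American Mathematical Society.

\item Perov, A. I. (1964). On the Cauchy problem for a system of ordinary differential equations (in Russian). \emph{Priblizhennye Metody Resheniya Differentsial'nykh Uravnenii}, 2, 115--134.

\item Schlegel, M., Jacobsen, A., Abbas, Z., Patterson, A., White, A., \& White, M. (2021). General value function networks. \emph{Journal of Artificial Intelligence Research}, 70, 497--543. arXiv:1807.06763.

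\item Sette, R. M. M. (2025). Summable orbits and the minimal Caristi potential. arXiv:2512.18153.

\item Sutton, R. S., Modayil, J., Delp, M., Degris, T., Pilarski, P. M., White, A., \& Precup, D. (2011). Horde: A scalable real-time architecture for learning knowledge from unsupervised sensorimotor interaction. In \emph{International Conference on Autonomous Agents and Multiagent Systems}.

\item Toda, A. A. (2021). Perov's contraction principle and dynamic programming with stochastic discounting. arXiv:2103.14173.

\item Xu, T., Yang, Z., Wang, Z., \& Liang, Y. (2021). A unified off-policy evaluation approach for general value function. arXiv:2107.02711.

\end{list}

\end{document}
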